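# How different must the smoothing variables be? The oracle property in varying coefficient models with randomly censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the coefficient functions of a varying coefficient model have different smoothing variables, each can often be estimated as accurately as if the others were known. We find a necessary and sufficient condition for this oracle property. We model a truncated mean of a randomly right censored response. The regressors are bounded and not collinear, and the smoothing variables have regular marginals but an arbitrary joint law. The local linear smooth backfitting estimator with bandwidths of order $h=n^{-1/5}$ is $L_2$-equivalent to its oracle version if and only if a weighted probability that two subjects are within $h$ of each other in two smoothing variables is $o(h)$. This condition can hold even when one variable is a function of another. A criterion of the same form decides whether any estimator attains the oracle's local minimax risk over Sobolev balls, near a law with independent censoring and limited follow-up. When the one-dimensional part of the design lies on smooth curves, we obtain the asymptotic variance from a linear system on a countable graph.

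**Keywords**

Oracle property, smooth backfitting, singular design, synthetic data, random right censoring, exact minimax risk

**AMS 2000 subject classifications:** 62G08; 62N01; 62C20

## 1 Introduction and model

Structured regression models are attractive because they reduce a multivariate problem to univariate ones. An important example is the varying coefficient model of Hastie and Tibshirani [1993],

$$E(\phi(Y)\mid \mathbf U)=m(\mathbf U)=Z_1\alpha_1(X_1)+\cdots+Z_d\alpha_d(X_d),\tag{1}$$

where $\mathbf U=(\mathbf X,\mathbf Z)$, $\mathbf X\in[0,1]^d$ and $\phi$ is known. Lee et al. [2012] fitted (1) by the smooth backfitting (SBF) method of Mammen et al. [1999], and Yang et al. [2014] did so for a censored response. Their main conclusion is the oracle property: to first order, it costs nothing in estimating $\alpha_j$ that the other functions are unknown.

Yang et al. [2014] point out that the familiar model with a single smoothing variable is the case $X_1=\cdots=X_d$ of (1). Their theory does not cover this case, since it requires a joint density. Nor does their conclusion extend to it, because correlation between the $Z_k$ then affects the variance. Many designs lie between the two extremes. Age at diagnosis and age at enrolment coincide for some patients only, and the season is a function of calendar time. We ask how different the smoothing variables must be for the oracle property to hold, and what takes its place otherwise.

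Earlier work gives sufficient conditions, mostly for additive models. Horowitz et al. [2006] showed that the oracle's minimax constant is attainable when the bivariate densities are well behaved. The weakest condition known to us is that of Wahl [2014]. He bounded the excess variance by the Hilbert–Schmidt norm of a projection between sieve spaces, and obtained the oracle constant when the conditional expectation operator between the components is Hilbert–Schmidt. Jiang et al. [2010] treated highly correlated covariates under a specific working model. The recent results of Jirak et al. [2026] on asymptotic equivalence and of Ferrere et al. [2026] on minimax rates concern designs with densities. We know of no necessary condition.

Our answer is simplest when $E(Z_jZ_k\mid X_j,X_k)$ does not vanish. Let $\mathbf X'$ be an independent copy of $\mathbf X$, and let $h=n^{-1/5}$. Under Assumptions (A) and (B) below, the SBF estimator of $\alpha_j$ has the oracle property if and only if

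$$P(|X_j-X_j'|\le h,\ |X_k-X_k'|\le h)=o(h)\qquad\text{for all }k\ne j.\tag{2}$$

A bounded bivariate density makes this probability $O(h^2)$. Condition (2) requires neither a density nor a compact conditional expectation operator. The obstruction is also not peculiar to SBF. In a local minimax framework, we show that a condition of the same form is necessary and sufficient for the existence of any estimator with the oracle's risk.

Section 2 describes the data and the design. Section 3 treats the SBF estimator and Section 4 arbitrary estimators. Examples are given in Section 5, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Transformation of data and conditions on the design

We observe $n$ independent copies of $(T,\delta,\mathbf U)$, where $T=Y\wedge C$ and $\delta=I(Y\le C)$. Sample averages are written $\mathbb P_n$, and $\|\cdot\|$ denotes Lebesgue $L_2$ norms and operator norms. The letter $c$ denotes positive constants, and $\lesssim$ and $\asymp$ hide constants free of $n$ and of the evaluation point. For $u=(u_1,\dots,u_d)\in L_2[0,1]^d$ we put

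$$[u]=\sum_kZ_ku_k(X_k).$$

The censoring assumptions are those of Yang et al. [2014]; the first two go back to Stute [1993].

**Assumption A**

(A1) $Y$ and $C$ are independent, and the distribution function $G$ of $C$ is continuous.

(A2) $P(Y\le C\mid\mathbf U,Y)=P(Y\le C\mid Y)$.

(A3) $\phi$ is bounded and vanishes on $(\tau_0,\infty)$, where $P(T>\tau_0)>0$.

The synthetic response $Y^G=\delta\phi(T)/(1-G(T-))$ of Koul et al. [1981] is then bounded, with conditional mean $m(\mathbf U)$. Put $\epsilon=Y^G-m(\mathbf U)$ and $\sigma^2=\sigma^2(\mathbf U)=E(\epsilon^2\mid\mathbf U)$. In practice one uses $Y^{\hat G}$, where $\hat G$ is the Kaplan–Meier estimator. Bitouzé et al. [1999] proved that, for an absolute constant $c_0$,

$$P\Big(\sqrt n\sup_tP(Y>t)|\hat G(t)-G(t)|>\lambda\Big)\le2.5\,e^{-2\lambda^2+c_0\lambda}.$$

Consequently, with probability $1-O(n^{-2})$,

$$\max_i|Y_i^{\hat G}-Y_i^G|\lesssim(\log n/n)^{1/2}.\tag{3}$$

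**Assumption B**

(B1) $\mathbf Z$ is bounded, and $E[u]^2\ge c\|u\|^2$ for all $u\in L_2[0,1]^d$.

(B2) Each $X_k$ has a bounded density $p_k$, and $q_k(x)=p_k(x)E(Z_k^2\mid X_k=x)$ is continuous on $[0,1]$.

(B3) $\sigma^2(\mathbf U)\ge c$.

(B4) Each $\alpha_k$ is twice continuously differentiable on $[0,1]$. The kernel $K$ is a symmetric Lipschitz density supported on $[-1,1]$, and $n^{1/5}h_k\to b_k\in(0,\infty)$.

The inequality in (B1) holds if the $p_k$ and the smallest eigenvalue of $E(\mathbf Z\mathbf Z^\top\mid\mathbf X)$ are bounded away from zero. Thus any dependence among the $X_k$ is allowed.

For $j\ne k$ define signed measures on $[0,1]^2$ by

$$\nu_{jk}(\cdot)=E\{Z_jZ_kI((X_j,X_k)\in\cdot)\},\qquad \nu^\sigma_{jk}(\cdot)=E\{Z_jZ_k\sigma^{-2}I((X_j,X_k)\in\cdot)\}.$$

Call a signed measure $\nu$ *admissible* if both marginals of its variation $|\nu|$ have bounded densities. The measures above are admissible. Our criterion uses the index

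$$\kappa(\nu;h,g)=g^{-1}\iint I(|x-x'|\le h,\ |y-y'|\le g)\,d|\nu|(x,y)\,d|\nu|(x',y').$$

Below, length means one-dimensional Hausdorff measure.

**Lemma 1.** *Let $\nu$ be admissible and let $h,g\to0$.*

*(i) The index $\kappa(\nu;h,g)$ is bounded. It tends to zero if and only if the largest $|\nu|$-mass of a union of $\lceil1/g\rceil$ rectangles of size $h\times g$ tends to zero.*

*(ii) If $\kappa(\nu;h,g)\to0$, the same holds for every admissible measure that is absolutely continuous with respect to $|\nu|$. It holds for every admissible measure with a Lebesgue density.*

*(iii) If $|\nu|$ vanishes on all Borel sets of finite length, then $\kappa(\nu;h,h)\to0$. If $|\nu|$ gives positive mass to a rectifiable curve, then $\liminf\kappa(\nu;h,h)>0$.*

## 3 Estimation with local linear fitting

### 3.1 Smooth backfitting when the joint law is arbitrary

In this section $h=n^{-1/5}$ and $\mu_2=\int t^2K(t)dt$. For $x,v\in[0,1]$ let

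$$K_j(x,v)=\frac{K((x-v)/h_j)}{\int_0^1K((t-v)/h_j)dt},\qquad \mathbf w_j(x,v)=\Big(1,\frac{v-x}{h_j}\Big)^\top.$$

The estimator of Yang et al. [2014] is the solution $\hat{\boldsymbol\alpha}\in\mathcal H=L_2([0,1],\mathbb R^2)^d$ of

$$\hat{\mathbf Q}_j(x)\hat{\boldsymbol\alpha}_j(x)+\sum_{k\ne j}\int\hat{\mathbf Q}_{jk}(x,y)\hat{\boldsymbol\alpha}_k(y)dy=\mathbb P_n\{\mathbf w_jK_jZ_jY^{\hat G}\},\quad j=1,\dots,d,\tag{4}$$

where

$$\hat{\mathbf Q}_j(x)=\mathbb P_n\{\mathbf w_j\mathbf w_j^\top K_jZ_j^2\},\qquad\hat{\mathbf Q}_{jk}(x,y)=\mathbb P_n\{\mathbf w_j\mathbf w_k^\top K_jK_kZ_jZ_k\}.$$

Here $\mathbf w_j,K_j$ are evaluated at $(x,X_j)$, and $\mathbf w_k,K_k$ at $(y,X_k)$. The SBF algorithm solves these $d$ equations cyclically. The first coordinate $\hat\alpha_j$ of $\hat{\boldsymbol\alpha}_j$ estimates $\alpha_j$.

Write the left side of (4) as $\hat A\hat{\boldsymbol\alpha}$, and let $A=E\hat A$. Define $\xi\in\mathcal H$ by $\xi_j(x)=\mathbb P_n\{\mathbf w_jK_jZ_j\epsilon\}$. Let $v_{nj}(x)$ be $n^{4/5}$ times the variance of the first coordinate of $(A^{-1}\xi)_j(x)$. Since $\hat\alpha_j(x)=\sum_iW_i(x)Y_i^{\hat G}$, with weights depending only on the covariates, a natural estimator of $v_{nj}(x)$ is

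$$\hat v_{nj}(x)=n^{4/5}\sum_iW_i(x)^2\Big(Y_i^{\hat G}-\sum_kZ_{i,k}\hat\alpha_k(X_{i,k})\Big)^2 .$$

**Theorem 1.** *Under Assumptions (A) and (B), with probability tending to one, (4) has a unique solution, and the SBF algorithm converges to it geometrically from any starting point in $\mathcal H$. Moreover $v_{nj}(x)\asymp1$ and*

$$\int_0^1\sup_t\left|P\left(\frac{n^{2/5}(\hat\alpha_j(x)-\alpha_j(x))-\frac12b_j^2\mu_2\alpha_j''(x)}{v_{nj}(x)^{1/2}}\le t\right)-\Phi(t)\right|dx\to0,$$

*where $\Phi$ is the standard normal distribution function. The convergence also holds with $\hat v_{nj}$ in place of $v_{nj}$.*

Thus the rate and the leading bias are the oracle's for every joint law of $\mathbf X$. Only the stochastic term can differ.

### 3.2 A necessary and sufficient condition for the oracle property

The oracle estimator $\hat\alpha_j^{\rm or}(x)$ is the first coordinate of

$$\hat{\mathbf Q}_j(x)^{-1}\mathbb P_n\Big\{\mathbf w_jK_jZ_j\Big(Y^{\hat G}-\sum_{k\ne j}Z_k\alpha_k(X_k)\Big)\Big\}.$$

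**Theorem 2.** *Let $\kappa_{nj}=\sum_{k\ne j}\kappa(\nu_{jk};h,h)$. Under Assumptions (A) and (B), there are constants $c_1,c_2>0$ such that*

$$c_1\kappa_{nj}^2-o_p(1)\le n^{4/5}\|\hat\alpha_j-\hat\alpha_j^{\rm or}\|^2\le c_2\kappa_{nj}+o_p(1).$$

*In particular, $\|\hat\alpha_j-\hat\alpha_j^{\rm or}\|=o_p(n^{-2/5})$ if and only if $\kappa_{nj}\to0$.*

**Remark 1.** By Lemma 1(ii), condition (2) is always sufficient. It is also necessary if $E(Z_jZ_k\mid X_j,X_k)\ne0$ almost surely for every $k\neq j$.

### 3.3 Asymptotic variance when the design has mass on curves

**Assumption C.** For $k\ne l$, the law of $(X_k,X_l)$ is the sum of a measure carried by countably many $C^1$ curves and a measure that vanishes on sets of finite length.

By (B2) and Sard's theorem, the first measure is carried by disjoint Borel pieces $\{(y,\psi_i(y)):y\in\mathcal E_i\}$, where each $\psi_i$ is a $C^1$ diffeomorphism between open intervals. For the pair $(l,k)$ we use the reflected pieces. Form a graph on $\{1,\dots,d\}\times[0,1]$ by joining $(k,y)$ to $(l,\psi_i(y))$ whenever $y\in\mathcal E_i$. Let $\mathcal O$ be the connected component of $o=(j,x)$, which is countable.

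For $a\in\mathcal O$, let $\lambda_a$ be the product of the derivatives $\psi_i'$ along a path from $o$ to $a$. Except for countably many $x$, this does not depend on the path, since two $C^1$ maps can agree and have different derivatives only at isolated points. The weights $|\lambda_a|$ are the Radon–Nikodym cocycle of Feldman and Moore [1977].

For equal or adjacent vertices $a=(k,y)$ and $a'=(l,y')$ put

$$\Gamma_{aa'}=p_k(y)E\{Z_kZ_lI(X_l=y')\mid X_k=y\},\qquad\Omega_{aa'}=p_k(y)E\{Z_kZ_l\sigma^2I(X_l=y')\mid X_k=y\}.$$

All other entries are zero. Finally, let $\tilde K(\omega)=\int\cos(\omega t)K(t)dt$ and $s(\omega)=\tilde K(\omega)^2+\tilde K'(\omega)^2/\mu_2$.

**Theorem 3.** *Under Assumptions (A), (B) and (C), the following holds for almost every $x$. For each $\omega\in\mathbb R$, the system*

$$\Gamma_{aa}f_a+s(b_k\omega/\lambda_a)\sum_{a'\ne a}\Gamma_{aa'}f_{a'}=I(a=o),\qquad a=(k,y)\in\mathcal O,\tag{5}$$

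*has a unique solution $f(\omega)$ with $\sum_a|\lambda_a|f_a^2<\infty$, and*

$$v_{nj}(x)\to V_j(x)=\frac1{2\pi}\int\tilde K(b_j\omega)^2\sum_{a,a'\in\mathcal O}|\lambda_a|\,\Omega_{aa'}f_a(\omega)f_{a'}(\omega)\,d\omega .$$

**Remark 2.** If $o$ is isolated, then $V_j(x)=\Omega_{oo}\int K^2/(b_jq_j(x)^2)$, which is the variance in Theorem 2 of Yang et al. [2014]. If $X_1=\cdots=X_d$, then $\mathcal O$ is the complete graph on $d$ vertices. One formula therefore covers both versions of the varying coefficient model.

## 4 Extension to arbitrary estimators

We now ask whether another estimator could restore the oracle property, and we allow the functions to have different smoothness. Fix $j$, and for real $\beta_k>1/2$ and $L_k>0$ let

$$\Theta_k=\Big\{\theta\in L_2[0,1]:\int\theta=0,\ \|D_k\theta\|\le1\Big\},$$

where $D_k$ multiplies the $l$th Fourier coefficient by $|l|^{\beta_k}/L_k$.

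Let $P_0$ satisfy (1) with functions $\alpha_k^0$, Assumption (A), (B1)–(B3) and the following condition of limited follow-up.

**Assumption D.** Under $P_0$, $C$ is independent of $(Y,\mathbf U)$, the right endpoint $\tau_C$ of $G$ is finite, and $P_0(Y>\tau_C\mid\mathbf U)\ge c$.

In this section $G$, $\sigma$, $\nu^\sigma_{jk}$ and $E$ refer to $P_0$. Let $\mathcal P_n$ consist of all laws such that

- (1) and Assumption (A) hold, with $\alpha_k-\alpha_k^0\in\Theta_k$ for every $k$;
- the law of $(T,\delta,\mathbf U)$ has a density within $1/\log n$ of one with respect to its law under $P_0$.

The design and the censoring distribution may vary over $\mathcal P_n$. Define

$$\mathcal R_n=\inf_{\tilde\alpha_j}\sup_{P\in\mathcal P_n}E_P\|\tilde\alpha_j-\alpha_j\|^2,$$

where the infimum is over all estimators. The oracle risk $\mathcal R_n^{\rm or}$ is defined in the same way, with $\alpha_k=\alpha_k^0$ for $k\ne j$.

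We first evaluate these risks. Let $\mathcal V=\bigoplus_k\mathcal V_k$, where each $\mathcal V_k$ is the space of real trigonometric polynomials with frequencies $1\le|l|\le n/\log^4n$. Define $J$ on $\mathcal V$ by $\langle u,Ju\rangle=E([u]^2/\sigma^2)$. For a nonnegative definite $\Pi$ on $\mathcal V$, put

$$\Sigma(\Pi)=\Pi^{1/2}(I+n\Pi^{1/2}J\Pi^{1/2})^{-1}\Pi^{1/2}.$$

Call $\Pi$ *feasible* if $\operatorname{tr}(D_k^2\Pi_{kk})\le1$ for all $k$. Let $\rho_n$ be the maximum of $\operatorname{tr}\Sigma(\Pi)_{jj}$ over feasible $\Pi$. Let $\rho_n^{\rm or}$ be the maximum over feasible $\Pi$ supported on $\mathcal V_j$.

**Lemma 2.** *Under the conditions of this section, $\mathcal R_n/\rho_n\to1$ and $\mathcal R_n^{\rm or}/\rho_n^{\rm or}\to1$, and all four quantities are of order $n^{-2\beta_j/(2\beta_j+1)}$. Both risks are attained asymptotically by estimators that may depend on $P_0$ but use the data only through $(Y_i^{\hat G},\mathbf U_i)$.*

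The use of a least favourable Gaussian prior is due to Pinsker [1980]. A related variational formula for random designs appears in Pathak et al. [2024].

**Theorem 4.** *Under the conditions of this section, let $h=n^{-1/(2\beta_j+1)}$. Then $\mathcal R_n/\mathcal R_n^{\rm or}\to1$ if and only if*

$$\kappa(\nu_{jk}^\sigma;h,h^{\beta_j/\beta_k})\to0\qquad\text{for every }k\ne j.\tag{6}$$

*The equivalence also holds along any subsequence of sample sizes.*

The sufficiency proof controls a Hilbert–Schmidt norm between sieve spaces, as in Wahl [2014]. The new points are that, at the right pair of resolutions, this norm also bounds the excess risk of every estimator from below, and that its size is governed by $\kappa$.

**Remark 3.** Lemma 2 and Theorem 4 use the inequality in (B1) only for functions with integral zero. They therefore also cover the additive model $Z_k\equiv1$, whenever the inequality holds for such functions.

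## 5 Examples

Let $d=2$ and let $X_1$ be uniform. Let $Z_1,Z_2$ be positive, bounded and independent of $\mathbf X$, with $EZ_k^2=1$ and $EZ_1Z_2=\varrho<1$. In each example $X_2$ is uniform, so (B1) and (B2) hold. We assume the remaining conditions of the theorems used. By Lemma 1(ii), the criteria depend only on the law of $\mathbf X$.

**Ties.** Let $X_2=X_1$ with probability $p$, and let $X_2$ be independent of $X_1$ otherwise. For every $p>0$, SBF loses the oracle property. If $\beta_1=\beta_2$, no estimator attains the oracle risk. With $b_1=b_2=b$ and $r=p\varrho$, the graph has two vertices $o,o'$, and Theorem 3 gives

$$V_1(x)=\frac1{2\pi b}\int\tilde K(\omega)^2\,\frac{\Omega_{oo}-2rs(\omega)\Omega_{oo'}+r^2s(\omega)^2\Omega_{o'o'}}{(1-r^2s(\omega)^2)^2}\,d\omega .$$

**Functional dependence without loss.** Form $X_2$ by keeping every second binary digit of $X_1$. Conditional expectation given $X_1$ is then an isometry on functions of $X_2$, so it is not compact. A dyadic rectangle with sides $2^{-i_1}$ and $2^{-i_2}$ has mass either zero or $2^{-i_1-(i_2-\lfloor i_1/2\rfloor)_+}$. Hence

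$$\kappa(\nu_{12};h,g)\lesssim h^{1/2},\qquad\kappa(\nu_{21};h,g)\asymp\min(1,hg^{-1/2}).$$

So SBF has the oracle property for both functions. The oracle risk is always attainable for $\alpha_1$. For $\alpha_2$ it is attainable if and only if $\beta_2<2\beta_1$.

**Oscillation.** Split the binary digits of $X_1$ into consecutive blocks whose lengths tend to infinity, and form $X_2$ by reversing each block. Suppose that $h=2^{-i}$, where $i$ lies $t$ places after the end of a block and $t$ is at most half the length of the next block. Then $\kappa(\nu_{12};h,h)\asymp2^{-t}$. The oracle property thus holds along one sequence of sample sizes and fails along another. If $\beta_1=\beta_2$, the ratio $\mathcal R_n/\mathcal R_n^{\rm or}$ has no limit.

## 6 Discussion

Under our assumptions, and for functions of equal smoothness, the oracle property fails exactly when a pair of smoothing variables, weighted by the corresponding regressors, looks partly one-dimensional at the resolution of the estimator. The usual variance formula may then be wrong, whereas $\hat v_{nj}$ remains valid in the sense of Theorem 1. Lemma 2 also shows that, under (A1)–(A3) and near a law satisfying (D), reducing the data to the synthetic responses costs nothing in first-order minimax risk.

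Several restrictions remain. The dimension and the design are fixed, and the regressors are bounded. The normal approximation is integrated over $x$, and the limiting variance is identified only under Assumption (C). The estimator in Lemma 2 uses the centre of the neighbourhood and the smoothness parameters, and we do not claim an adaptive version.

## Appendix

**Proof of Lemma 1.** Divide the unit square into cells $Q$ with sides $1/\lceil1/h\rceil$ and $1/\lceil1/g\rceil$. Every pair of points in one cell is counted in $\kappa$, and every pair counted lies in cells a bounded number of steps apart. Hence, with absolute constants,

$$\kappa(\nu;h,g)\asymp g^{-1}\sum_Q|\nu|(Q)^2.\tag{7}$$

Let $t$ be the total mass of the $\lceil1/g\rceil$ heaviest cells, which is comparable to the largest mass in (i). Every cell has mass $\lesssim g$, and each remaining cell has mass at most $gt$. Together with the Cauchy–Schwarz inequality, this gives

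$$t^2\lesssim\kappa(\nu;h,g)\lesssim t.\tag{8}$$

This proves (i). Part (ii) follows by absolute continuity, since the unions in (i) have area at most $2h$.

A rectifiable curve is covered by $O(1/h)$ squares of side $h$, so (8) gives the second claim of (iii). For the first, the set where $\limsup_{r\to0}|\nu|(B(z,r))/r>\eta$ has finite length for each $\eta>0$ (Mattila [1995], Theorem 6.9). Thus $|\nu|(B(z,r))/r\to0$ for $|\nu|$-almost every $z$. These ratios are bounded, and dominated convergence applies. □

The next lemma relates $\kappa$ to smoothed versions of $\nu$. Relations of this kind go back to Wiener's lemma; see Strichartz [1990]. For $z=(x,y)$ and $z'=(x',y')$, with distances taken modulo one, put

$$\Lambda_p(z,z')=(hg)^{-1}(1+|x-x'|/h)^{-p}(1+|y-y'|/g)^{-p}.$$

**Lemma A.1.** *Let $\nu$ be admissible, let $h,g\to0$, and let $k_n$ be kernels with $|k_n|\le c_0\Lambda_2$. Put $N(\nu)=h\int(\int k_n(z,z')d\nu(z'))^2dz$. Then $N(\nu)\le c_2\kappa(\nu;h,g)$. If also $k_n\ge0$ and $\int k_n(z,z')dz=1$, then $N(\nu)\ge c_1\kappa(\nu;h,g)-o(1)$. The positive constants $c_1,c_2$ depend only on $c_0$. Both bounds also hold, with absolute constants, for*

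$$h\sum_{1\le|l|\le1/h}\ \sum_{1\le|l'|\le1/g}\Big|\int e^{2\pi i(lx+l'y)}d\nu\Big|^2 .$$

*Proof.* Young's inequality on the grid of cells and (7) give, for any finite signed measure $\mu$,

$$h\int\Big(\int\Lambda_{3/2}(z,z')\,d|\mu|(z')\Big)^2dz\lesssim\kappa(\mu;h,g).\tag{9}$$

This implies the upper bound.

For $z'\in Q$, at least half the mass of $k_n(\cdot,z')$ lies in the union $Q^+$ of the cells within a fixed number of steps of $Q$. So $|\nu|(Q)\le2\int_{Q^+}\int k_n\,d|\nu|\,dz$. Applying Cauchy–Schwarz and summing the squares gives $\kappa(\nu;h,g)\lesssim N(|\nu|)$.

To pass from $|\nu|$ to $\nu$, choose a periodic Lipschitz function $t$ with $|t|\le1$ such that $|\nu|-t\nu$ has total variation at most $\eta$. Its variation is dominated by $2|\nu|$, so (8) and (9) give $N(|\nu|-t\nu)=O(\eta)$. Also, $|t(z)-t(z')|\Lambda_2\le c_t(h+g)^{1/2}\Lambda_{3/2}$. By (9), $N(t\nu)^{1/2}\le N(\nu)^{1/2}+o(1)$. Since $\eta$ is arbitrary, $N(|\nu|)\le N(\nu)+o(1)$.

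For the Fourier sum, take products of Fejér kernels. Orders $\lfloor1/h\rfloor$ and $\lfloor1/g\rfloor$ give the lower bound, and twice these orders give the upper bound. The terms with $l=0$ or $l'=0$ contribute $O(h)$, by Parseval's identity for the marginals. □

**Proof of Theorem 1.** *Step 1: the operator.* Define $B:\mathcal H\to L_2[0,1]^d$ and a self-adjoint operator $R$ on $L_2[0,1]^d$ by

$$(Bf)_k(v)=\int K_k(x,v)\mathbf w_k(x,v)^\top f_k(x)dx,\qquad\langle u,Ru'\rangle=\sum_{k\ne l}\int u_k(x)u'_l(y)d\nu_{kl}.$$

Then $\|B\|+\|R\|\lesssim1$ and $\|Bf\|_\infty\lesssim h^{-1/2}\|f\|$. We have $A=\mathbf Q+B^*RB$, where $\mathbf Q$ multiplies $f_k(x)$ by $\mathbf Q_k(x)=E\hat{\mathbf Q}_k(x)$. Therefore

$$\langle f,Af\rangle=E[Bf]^2+\sum_k\int q_k(v)\Big\{\int K_k(\mathbf w_k^\top f_k)^2dx-(Bf)_k(v)^2\Big\}dv .$$

The terms in braces are nonnegative by Jensen's inequality. By (B1), which also gives $q_k\ge c$,

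$$\langle f,Af\rangle\gtrsim\sum_k\iint K_k(\mathbf w_k^\top f_k)^2dv\,dx\gtrsim\|f\|^2.$$

So the spectra of $A$ and $\mathbf Q$ lie in a fixed compact subset of $(0,\infty)$. The empirical version of the identity shows that $\mathbb P_n[Bf]^2\le\langle f,\hat Af\rangle$.

By Bernstein's inequality on a grid and the Lipschitz property of $K$, the univariate kernel averages $\hat{\mathbf Q}_k$, $\xi_k$ and $\mathbb P_nK_k$ differ from their means by $o_p(1)$, uniformly. Moreover,

$$E\iint|\hat{\mathbf Q}_{kl}-E\hat{\mathbf Q}_{kl}|^2dx\,dy\lesssim(nh^2)^{-1}\to0,$$

and this bound needs no joint density. Hence $\|\hat A-A\|=o_p(1)$, and (4) has a unique solution with probability tending to one.

Suppose one cycle of the algorithm changes the error from $e$ to $e'$. Then $\langle e,\hat Ae\rangle-\langle e',\hat Ae'\rangle=\langle e-e',\hat{\mathbf Q}(e-e')\rangle$. Also, $\hat Ae$ equals a block triangular part of $\hat A$ applied to $e-e'$. The decrease is therefore $\gtrsim\|\hat Ae\|^2\gtrsim\langle e,\hat Ae\rangle$, which proves geometric convergence.

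*Step 2: expansion.* Put $\boldsymbol\alpha_k^*=(\alpha_k+\frac12h_k^2\mu_2\alpha_k'',\ h_k\alpha_k')^\top$. Uniformly for $t=(v-x)/h_k\in[-1,1]$,

$$\alpha_k(v)-\mathbf w_k(x,v)^\top\boldsymbol\alpha_k^*(x)=\tfrac12h_k^2\alpha_k''(x)(t^2-\mu_2)+o(h^2).\tag{10}$$

The $j$th block of $\hat A(\hat{\boldsymbol\alpha}-\boldsymbol\alpha^*)-\xi$ equals

$$\begin{aligned}&\mathbb P_n\{\mathbf w_jK_jZ_j(Y^{\hat G}-Y^G)\}+\mathbb P_n\{\mathbf w_jK_jZ_j^2(\alpha_j(X_j)-\mathbf w_j^\top\boldsymbol\alpha_j^*(x))\}\\&\qquad+\sum_{k\ne j}\mathbb P_n\{\mathbf w_jK_jZ_jZ_k(\alpha_k-(B\boldsymbol\alpha^*)_k)(X_k)\}.\end{aligned}\tag{11}$$

The first term is uniformly $o_p(h^2)$ by (3). For the second, use (10), the uniform law of large numbers of Step 1, the continuity of $q_j$ and $\int(1,t)(t^2-\mu_2)K(t)dt=0$. This term is uniformly $o_p(h^2)$ on $[2h_j,1-2h_j]$ and $O_p(h^2)$ elsewhere.

By (10), $\alpha_k-(B\boldsymbol\alpha^*)_k$ is $o(h^2)$ on $[h_k,1-h_k]$ and $O(h^2)$ elsewhere. For any variable $V$, Cauchy–Schwarz gives

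$$\|\mathbb P_n\{\mathbf w_jK_jV\}\|^2\le2\sup_x\mathbb P_nK_j\cdot\mathbb P_nV^2.$$

So the third term also has norm $o_p(h^2)$. Since $E\|\xi\|^2\lesssim(nh)^{-1}=h^4$, we conclude that

$$\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha^*-A^{-1}\xi\|=o_p(h^2).\tag{12}$$

*Step 3: normality.* Let $u_x^0\in L_2[0,1]^d$ have $j$th component $(1,0)\mathbf Q_j(x)^{-1}\mathbf w_j(x,\cdot)K_j(x,\cdot)$ and all other components zero. Put

$$\gamma_x=B^*Ru_x^0,\qquad u_x=u_x^0-BA^{-1}\gamma_x,\qquad S=B\mathbf Q^{-1}B^*.\tag{13}$$

We have $A^{-1}=\mathbf Q^{-1}-\mathbf Q^{-1}B^*RBA^{-1}$ and $\langle f,\xi\rangle=\mathbb P_n\epsilon[Bf]$. Hence the first coordinate of $(A^{-1}\xi)_j(x)$ is $\mathbb P_n\epsilon[u_x]$, and

$$v_{nj}(x)=hE(\sigma^2[u_x]^2).$$

Direct multiplication gives $(I+SR)u_x=u_x^0$. Therefore $\|u_x\|\asymp\|u_x^0\|\asymp h^{-1/2}$, and $v_{nj}(x)\asymp1$ by (B1) and (B3).

Since $\|u_x\|_\infty\lesssim1/h$, the Berry–Esseen bound for $\mathbb P_n\epsilon[u_x]$ is $O((nh)^{-1/2})$, uniformly in $x$. If $r_n$ is $n^{2/5}$ times the remainder in (12), then for every $\eta>0$,

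$$\int P(|r_n(x)|>\eta)dx\le E\min(1,\|r_n\|^2/\eta^2)\to0.$$

This proves the normal approximation.

*Step 4: the variance estimator.* Both $\xi$ and (11) are uniformly $o_p(1)$. The off-diagonal part of $\hat A$ maps $\mathcal H$ into $L_\infty$ with norm $O_p(h^{-1/2})$. With (12), this gives $\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha^*\|_\infty=o_p(1)$. So the residuals in $\hat v_{nj}$ equal $\epsilon_i+o_p(1)$, uniformly in $i$.

Next, $nW_i(x)$ is the value at $\mathbf U_i$ of $[\hat u_x]$, where $\hat u_x=\hat u_x^0-B\hat A^{-1}\hat\gamma_x$ is the empirical version of (13). For fixed $x$ we have $|\hat u_x^0-u_x^0|\le o_p(1)K_j(x,\cdot)$ and

$$\|\hat\gamma_x-\gamma_x\|=o_p(h^{-1/2})+O_p((nh^2)^{-1/2}).$$

Step 1 now gives $h\mathbb P_n[\hat u_x-u_x]^2=o_p(1)$. Finally, $h\mathbb P_n\epsilon^2[u_x]^2$ has mean $v_{nj}(x)$ and variance $O(1/(nh))$. Hence $\hat v_{nj}(x)/v_{nj}(x)\to1$ in probability for every $x$, and dominated convergence completes the proof. □

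**Proof of Theorem 2.** Step 2 above, without the last term of (11), shows that $\hat\alpha_j^{\rm or}$ has the same expansion as $\hat\alpha_j$, with $\mathbf Q^{-1}\xi$ in place of $A^{-1}\xi$. So, up to $o_p(h^2)$ in $L_2$, the difference $\hat\alpha_j-\hat\alpha_j^{\rm or}$ equals

$$\Delta(x)=-\mathbb P_n\epsilon[BA^{-1}\gamma_x].$$

By (B1) and (B3), $nE\Delta(x)^2\asymp\|BA^{-1}\gamma_x\|^2\lesssim\|\gamma_x\|^2$. In the other direction,

$$h^{-1/2}\|BA^{-1}\gamma_x\|\gtrsim\langle BA^{-1}\gamma_x,Ru_x^0\rangle=\langle A^{-1}\gamma_x,\gamma_x\rangle\gtrsim\|\gamma_x\|^2 .$$

With $N_n=h\int\|\gamma_x\|^2dx$, integration and Jensen's inequality give

$$N_n^2\lesssim nhE\|\Delta\|^2\lesssim N_n .$$

The $j$th component of $u_x^0$ differs from $K_j(x,\cdot)/q_j(x)$ by a function whose squared norm is $o(1/h)$ uniformly on $[2h_j,1-2h_j]$, and $O(1/h)$ elsewhere. Therefore

$$N_n=h\sum_{k\ne j}\iint q_j(x)^{-2}\Big|\int K_j(x,x')K_k(y,y')\mathbf w_k(y,y')\,d\nu_{jk}(x',y')\Big|^2dx\,dy+o(1).$$

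Apply the upper bound of Lemma A.1 to both coordinates, and the lower bound to the first. This gives $c\kappa_{nj}-o(1)\le N_n\le c'\kappa_{nj}+o(1)$.

It remains to remove the expectation. The function $\Delta$ is the image of $\xi$ under a uniformly bounded operator. So it is an average of i.i.d. centred elements $\Delta_i$ with $\|\Delta_i\|^2\lesssim1/h$ and a uniformly bounded covariance operator. Consequently,

$$\operatorname{Var}\|\Delta\|^2\le n^{-3}E\|\Delta_1\|^4+2n^{-2}E\langle\Delta_1,\Delta_2\rangle^2\lesssim n^{-3}h^{-2}+n^{-2}h^{-1}.$$

Thus $nh(\|\Delta\|^2-E\|\Delta\|^2)=o_p(1)$. Since $nh=n^{4/5}$, the theorem follows. □

**Proof of Theorem 3.** *Step 1: regular vertices.* Fix $k\ne l$. Let $\mu$ be the second measure in Assumption (C), and let $\mu^i$ be the restriction of the first to its $i$th piece. Let $p^i$, $r_i$ and $\bar r_i$ be the first marginal densities of

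$$\mu^i,\qquad E(Z_kZ_l\mid X_k,X_l)\mu^i,\qquad E(Z_kZ_l\sigma^2\mid X_k,X_l)\mu^i,$$

all taken to be zero outside $\mathcal E_i$. For almost every $y\in\mathcal E_i$, with $a=(k,y)$ and $a'=(l,\psi_i(y))$, a change of variables gives

$$r_i(y)=\Gamma_{aa'}=|\psi_i'(y)|\Gamma_{a'a},\qquad\bar r_i(y)=\Omega_{aa'}=|\psi_i'(y)|\Omega_{a'a}.\tag{14}$$

Let $e_M$ be the first marginal density of $\{\sup_{r<1/M}\mu(B(z,r))/r\}\,\mu(dz)$. By the proof of Lemma 1(iii), $e_M\downarrow0$ almost everywhere. Likewise $\sum_{i>M}p^i\downarrow0$ almost everywhere.

Call $(k,y)$ *regular* if $0<y<1$ and, for every $l\neq k$, the following hold. The relations (14) and these two limits are valid at $y$. Moreover, $y$ is a Lebesgue point of all $p^i$, $r_i$, $\bar r_i$, $e_M$ and $\sum_{i>M}p^i$, and of $p_kE(Z_k^2\sigma^2\mid X_k=\cdot)$. The maps $\psi_i$ and their inverses preserve null sets. So for almost every $x$, all vertices of $\mathcal O$ are regular and the $\lambda_a$ are well defined. Fix such an $x$.

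By (14), $\Gamma$ and $\Omega$ are symmetric with respect to the weights $|\lambda_a|$. Their absolute row sums are bounded. By Schur's test, they are bounded operators on $\ell_2(\mathcal O,|\lambda|)$, and hence on

$$\mathcal L=\Big\{(u_a)_{a\in\mathcal O}:\sum_a|\lambda_a|\,\|u_a\|^2_{L_2(\mathbb R)}<\infty\Big\}.$$

Let $\Gamma^\circ$ be the off-diagonal part of $\Gamma$. Let $\mathcal S$ act on $u_a$, for $a=(k,y)$, as the Fourier multiplier $s(b_k\omega/\lambda_a)/\Gamma_{aa}$.

*Step 2: local limits.* Call $u\in\mathcal L$ *simple* if it has finitely many nonzero components, each continuous with compact support. For such $u$, define $\iota_nu\in L_2[0,1]^d$ by

$$(\iota_nu)_k(v)=\sum_{a=(k,y)}h^{-1/2}u_a\Big(\frac{v-y}{\lambda_ah}\Big).$$

For large $n$, $\|\iota_nu\|=\|u\|$. Write $f_n\rightsquigarrow u$ if there are simple $u^M\to u$ with $\lim_M\limsup_n\|f_n-\iota_nu^M\|=0$. We claim that $f_n\rightsquigarrow u$ implies

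$$SRf_n\rightsquigarrow\mathcal S\Gamma^\circ u,\qquad E[f_n]^2\to\langle u,\Gamma u\rangle,\qquad E(\sigma^2[f_n]^2)\to\langle u,\Omega u\rangle.\tag{15}$$

All operators and forms here are uniformly bounded. It therefore suffices to treat functions $\iota_nu$ with $u$ simple and carried by one vertex $a=(k,y)$, and pairs of such functions for the bilinear forms.

Near $y$, $\mathbf Q_k$ tends to $q_k(y)\operatorname{diag}(1,\mu_2)$, and $B$ is convolution with the rescaled pair $(K(t),tK(t))$. Taking Fourier transforms gives $S\iota_nu\rightsquigarrow\mathcal Su$.

Now let $f_n$ be the nonzero component of $\iota_nu$. Split $(R\iota_nu)_l$ according to the measures $\mu^i$ and $\mu$.

- If $y\in\mathcal E_i$, the $i$th piece contributes $f_n(v)r_i(v)/|\psi_i'(v)|$ at the point $\psi_i(v)$. By (14) and the Lebesgue point property, this differs by $o(1)$ in $L_2$ from the image under $\iota_n$ of $\Gamma_{a'a}u_a$, placed at $a'=(l,\psi_i(y))$.
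- By Cauchy–Schwarz, any collection of pieces contributes a function of squared norm $\lesssim\int f_n^2\sum p^i$, the sum being over that collection. This tends to zero for a single piece with $y\notin\mathcal E_i$. For the pieces $i>M$, its limit is $O(\sum_{i>M}p^i(y))$, which vanishes as $M\to\infty$.
- For the contribution of $\mu$, let $t_n$ be the $\mu\otimes\mu$-measure of the pairs of points that are within $c'h$ of each other and have first coordinates within $c'h$ of $y$. For any fixed $c'$ and all $M$, $\limsup h^{-2}t_n\lesssim e_M(y)$. Thus $t_n=o(h^2)$. After $B^*$ is applied, the contribution of $\mu$ has squared norm $\lesssim h^{-2}t_n\to0$. Its inner product with any other rescaled simple function is $O(h^{-1}t_n^{1/2})\to0$.

These facts prove the first two statements in (15). The third follows in the same way, with $\bar r_i$ in place of $r_i$. By (15) and (B1), $\Gamma\ge cI$.

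*Step 3: inversion.* Bessel's inequality for $e^{i\omega t}$ in $L_2(K(t)dt)$ gives $0\le s\le1$. Hence

$$I+\mathcal S^{1/2}\Gamma^\circ\mathcal S^{1/2}=(I-\mathcal S\operatorname{diag}\Gamma)+\mathcal S^{1/2}\Gamma\mathcal S^{1/2}$$

has its spectrum in a compact subset of $(0,\infty)$. The same holds at each fixed $\omega$, so (5) has a unique solution.

By Step 1 of the proof of Theorem 1, the spectra of the operators $\mathbf Q^{-1/2}A\mathbf Q^{-1/2}$ also lie in a fixed compact subset of $(0,\infty)$. Choose a polynomial $P$ that approximates $t\mapsto1/t$ uniformly on both sets. Then $P(I+SR)SR$ approximates $BA^{-1}B^*R$ in operator norm, uniformly in $n$. Likewise, $P(I+\mathcal S\Gamma^\circ)\mathcal S\Gamma^\circ$ approximates $I-(I+\mathcal S\Gamma^\circ)^{-1}$.

We have $h^{1/2}u_x^0\rightsquigarrow u^0$, where $u^0$ is carried by $o$ and $u^0_o(t)=K(t/b_j)/(b_j\Gamma_{oo})$. By (13) and repeated use of (15),

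$$h^{1/2}u_x\rightsquigarrow u=(I+\mathcal S\Gamma^\circ)^{-1}u^0 .$$

Therefore $v_{nj}(x)\to\langle u,\Omega u\rangle$. The Fourier transform of $u_a$ is $\tilde K(b_j\omega)f_a(\omega)$, and Plancherel's identity gives the formula. □

**Proof of Lemma 2.** We treat $\mathcal R_n$, since the oracle problem is the case of a single component. Put $\beta=\beta_j$ and $h=n^{-1/(2\beta+1)}$, so that $h^{2\beta}=1/(nh)$. Let $m_0$ be the regression function under $P_0$. Let $\pi_k:\mathcal V\to\mathcal V_k$ be the coordinate maps, and let $P_k(t)$ be the projection of $\mathcal V_k$ onto the frequencies $|l|\le t$. By (B1)–(B3), $J\asymp I$.

*Step 1: a saddle point.* For linear $H:\mathcal V\to\mathcal V_j$ put

$$\Psi(H,\Pi)=\|(H-\pi_j)\Pi^{1/2}\|_{HS}^2+n^{-1}\|HJ^{-1/2}\|_{HS}^2 .$$

In the Gaussian model

$$\theta\sim N(0,\Pi),\qquad\tilde\theta\mid\theta\sim N(\theta,(nJ)^{-1}),\tag{16}$$

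this is the Bayes risk of $H\tilde\theta$ as an estimator of $\theta_j$. The posterior covariance is $\Sigma(\Pi)$, which is at most $\Pi$ and at most $(nJ)^{-1}$. So $\min_H\Psi(H,\Pi)=\operatorname{tr}\Sigma(\Pi)_{jj}$, and the minimum is attained only at $H=n\pi_j\Sigma(\Pi)J$.

The function $\Psi$ is convex and coercive in $H$ and affine in $\Pi$, and the feasible set is compact and convex. By the minimax theorem there is a saddle point $(H_*,\Pi_*)$, with value $\rho_n$ and $\|H_*\|\lesssim1$. The choices $H=P_j(1/h)\pi_j$ and $\Pi=(c/n)P_j(1/h)$ show that

$$h^{2\beta}\lesssim\rho_n^{\rm or}\le\rho_n\lesssim h^{2\beta}.$$

*Step 2: upper bound.* Let $\tilde\theta$ minimize $\mathbb P_n\{(Y^{\hat G}-m_0-[u])^2/\sigma^2\}$ over $u\in\mathcal V$. Estimate $\alpha_j-\alpha_j^0$ by the projection of $H_*\tilde\theta$ onto $\Theta_j$. The loss is then bounded, so events of probability $O(n^{-2})$ can be ignored.

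Let $P\in\mathcal P_n$ have censoring distribution $G_P$, and put $\theta=\alpha-\alpha^0$. The cumulative hazard of $C$ is $\int P(T\in dt,\delta=0)/P(T\ge t)$. Hence $(1-G_P)/(1-G)\to1$ uniformly on $(-\infty,\tau_0]$. It follows that (3) holds uniformly over $\mathcal P_n$, and that $\operatorname{Var}_P(Y^{G_P}\mid\mathbf U)\le(1+o(1))\sigma^2$.

We use the matrix Chernoff inequality (Tropp [2012]). For $0<\eta<1$, an average of $n$ i.i.d. nonnegative definite $N\times N$ matrices, with mean $I$ and norm at most $L$, is within $\eta$ of $I$ except with probability at most $2Ne^{-n\eta^2/(3L)}$. Here $N,L\lesssim n/\log^4n$, and we take $\eta=1/\log n$. So the empirical Gram matrix lies between $(1-o(1))J$ and $(1+o(1))J$ with probability $1-O(n^{-2})$.

This event depends only on the covariates. On it, $\tilde\theta=\theta^{\mathcal V}+e+e'$, where $\theta^{\mathcal V}$ is the Fourier truncation of $\theta$. Given the covariates, $e$ is centred with covariance at most $(1+o(1))(nJ)^{-1}$. The remainder satisfies

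$$\|e'\|^2\lesssim\mathbb P_n(Y^{\hat G}-Y^{G_P}+[\theta-\theta^{\mathcal V}])^2 .$$

Since $\beta_k>1/2$, we have $\|\theta-\theta^{\mathcal V}\|^2=o(1/n)$. So, on the event in (3), $\|e'\|^2$ has expectation $O(\log n/n)=o(\rho_n)$. The operator $\theta^{\mathcal V}\otimes\theta^{\mathcal V}$ is feasible. The risk is therefore at most

$$(1+o(1))\Psi(H_*,\theta^{\mathcal V}\otimes\theta^{\mathcal V})+o(\rho_n)\le(1+o(1))\rho_n.$$

*Step 3: a submodel.* Let $\theta\in\mathcal V$ have small supremum norm, and put $a_\theta(\mathbf U)=[\theta]/\sigma^2$. Let $F_0(\cdot\mid\mathbf u)$ be the conditional law of $Y$ under $P_0$. Write $\bar F_0=1-F_0$ and $\bar G=1-G$. Keep the law of $\mathbf U$, and for $y<\tau_C$ set

$$F_\theta(dy\mid\mathbf u)=\{1+a_\theta(\mathbf u)(\phi(y)/\bar G(y)-m_0(\mathbf u))\}F_0(dy\mid\mathbf u).$$

Place the remaining mass $w_\theta(\mathbf u)$ at a point $y_\infty>\tau_C$. By (D), this mass is bounded away from zero. Since $\sigma^2=E(\phi^2(Y)/\bar G(Y)\mid\mathbf U)-m_0^2$, the new regression function is $m_0+[\theta]$.

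Define

$$b(\mathbf u,t)=m_0(\mathbf u)-\int_{y\le t}\frac{\phi(y)}{\bar G(y)}F_0(dy\mid\mathbf u),\qquad\ell_\theta(t)=E\{a_\theta(\mathbf U)b(\mathbf U,t)\}.$$

The function $b$ is bounded, and $\int b(\mathbf u,t)G(dt)=0$ by Fubini's theorem. Given $(\mathbf U,Y)$ with $Y<\tau_C$, let $C$ have law $G$. Given $\mathbf U=\mathbf u$ and $Y=y_\infty$, let $C$ have $G$-density

$$1-\{a_\theta(\mathbf u)b(\mathbf u,t)-\ell_\theta(t)\}/w_\theta(\mathbf u).$$

This is a probability density. Its average over $\mathbf U$ given $Y=y_\infty$ equals one, so (A1) holds. Assumption (A2) holds because $Y=y_\infty$ is always censored. Call the resulting law $P_\theta$.

For $t<\tau_C$ we have $\bar F_\theta=(1-a_\theta m_0)\bar F_0+a_\theta b$. It follows that the density of the observation $(T,\delta,\mathbf U)$ relative to $P_0$ is

$$1+\frac{[\theta]\epsilon}{\sigma^2}+(1-\delta)\frac{\ell_\theta(T)}{\bar F_0(T\mid\mathbf U)}=1+O(\|\theta\|_\infty).\tag{17}$$

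Fix $\eta\in(0,1)$. If $\|\theta\|_\infty\to0$, the Fisher information of (17) is at most $(1+o(1))J'$, where

$$J'=(1+\eta)J+c_\eta J^\ell,\qquad\langle u,J^\ell u\rangle=\int\ell_u^2\,dG .$$

Each functional $u\mapsto\ell_u(t)$ has norm $\lesssim1$, so $\operatorname{tr}J^\ell\lesssim1$.

*Step 4: lower bound.* Let $D=\bigoplus_kD_k$. The operator $\Pi_*^{1/2}D^2\Pi_*^{1/2}$ has trace at most $d$. Consider the span of its eigenvectors with eigenvalues in $(0,h^{1/2}]$. Let $\mathcal W$ be the subspace of this span on which all Fourier coefficients of $\Pi_*^{1/2}\zeta$ with $|l|\le h^{-1/2}$ vanish. Then $\mathcal W$ has codimension at most $3dh^{-1/2}$ in the range of $\Pi_*$.

For $\zeta\in\mathcal W$ put $\theta=(1-\eta)^{1/2}\Pi_*^{1/2}\zeta$. When $\zeta$ is standard Gaussian on $\mathcal W$, we have $E\|D_k\theta_k\|^2\le1-\eta$. Also, $\|D_k\theta_k\|$ is $h^{1/4}$-Lipschitz in $\zeta$. By the Gaussian Poincaré inequality, the compact set

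$$\mathcal K=\{\zeta:\max_k\|D_k\theta_k\|\le1-\eta/4\}$$

has probability tending to one. For large $n$ and $\zeta$ within distance one of $\mathcal K$, we have $\theta_k\in\Theta_k$ and, by Cauchy–Schwarz, $\|\theta_k\|_\infty\lesssim h^{(2\beta_k-1)/4}$. So $P_\theta\in\mathcal P_n$ by (17).

Give $\zeta$ the prior with density proportional to $\chi(\zeta)^2e^{-|\zeta|^2/2}$, where $\chi=(1-\operatorname{dist}(\cdot,\mathcal K))_+$. With $E$ and $P$ denoting Gaussian expectation and probability, its information in a unit direction $v$ is at most

$$\frac{E(2\langle v,\nabla\chi\rangle-\langle v,\zeta\rangle\chi)^2}{E\chi^2}\le\frac{(1+2P(\mathcal K^c)^{1/2})^2}{P(\mathcal K)}\to1 .$$

The van Trees inequality bounds the Bayes error matrix from below by the inverse of the sum of the prior information and the average sample information; see Gill and Levit [1995]. It applies because (17) is affine in $\zeta$ and bounded away from zero, and the prior density is Lipschitz with compact support. Therefore

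$$\mathcal R_n\ge(1-o(1))\operatorname{tr}\Sigma'((1-\eta)\Pi')_{jj}.$$

Here $\Pi'=\Pi_*^{1/2}P_{\mathcal W}\Pi_*^{1/2}$, with $P_{\mathcal W}$ the projection onto $\mathcal W$, and $\Sigma'$ is defined like $\Sigma$ with $J'$ in place of $J$.

We compare this bound with $\rho_n$ in three steps.

- By the resolvent inequality, removing $c_\eta J^\ell$ changes the trace by at most $nc_\eta\|(nJ)^{-1}\|^2\operatorname{tr}J^\ell=O(1/n)$.
- The factors $1\pm\eta$ reduce the trace by a factor no smaller than $(1-\eta)/(1+\eta)$.
- In (16), $\Sigma(\Pi')$ arises from $\Sigma(\Pi_*)$ by conditioning on at most $3dh^{-1/2}$ further linear functionals. The difference has at most this rank and has norm $O(1/n)$, so its trace is $o(1/(nh))$.

Hence $\liminf\mathcal R_n/\rho_n\ge(1-\eta)/(1+\eta)$, and $\eta$ is arbitrary. □

**Proof of Theorem 4.** By Lemma 2 it suffices to compare $\rho_n$ with $\rho_n^{\rm or}$. Put $g_k=h^{\beta/\beta_k}$. Let $(H_\circ,\Pi_\circ)$ be a saddle point of the oracle problem on $\mathcal V_j$, and put $M=n\Sigma(\Pi_\circ)_{jj}$. Then $M$ is nonnegative definite, and

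$$H_\circ=MJ_{jj},\qquad\|M\|\lesssim1,\qquad M\le n\Pi_\circ .$$

In the Fourier basis, the entries of $J_{jk}$ are Fourier coefficients of $\nu_{jk}^\sigma$. So Lemma A.1 applies to $\|P_j(t)J_{jk}P_k(t')\|_{HS}^2$. All frequencies used below are $o(n/\log^4n)$.

*Sufficiency.* Assume (6). Fix $a>1$, and put $P_j=P_j(a/h)$ and $P_k=P_k(a/g_k)$. Consider

$$H=M\pi_jJ-\sum_{k\ne j}MJ_{jk}P_k\pi_k=H_\circ\pi_j+\sum_{k\ne j}MJ_{jk}(I-P_k)\pi_k .$$

For feasible $\Pi$ and every $k$, including $k=j$,

$$\operatorname{tr}((I-P_k)\Pi_{kk})\lesssim h^{2\beta}/a.$$

Use the second form of $H$ in the first term of $\Psi$, and the first form in the second term. Note that $\|M\pi_jJ^{1/2}\|_{HS}=\|H_\circ J_{jj}^{-1/2}\|_{HS}$. The triangle inequality then gives, with $c'$ free of $a$,

$$\Psi(H,\Pi)^{1/2}\le(\rho_n^{\rm or})^{1/2}+c'a^{-1/2}h^\beta+c'n^{-1/2}\sum_{k\ne j}\|MJ_{jk}P_k\|_{HS}.$$

To bound the last sum, write $M=M(I-P_j)+MP_j$. First,

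$$\|M(I-P_j)\|_{HS}^2\lesssim n\operatorname{tr}((I-P_j)\Pi_\circ)\lesssim1/(ah).$$

Second, by Lemma A.1,

$$h\|P_jJ_{jk}P_k\|_{HS}^2\lesssim a\,\kappa(\nu_{jk}^\sigma;h/a,g_k/a)\le a^2\kappa(\nu_{jk}^\sigma;h,g_k)\to0 .$$

Thus $\rho_n^{1/2}\le(\rho_n^{\rm or})^{1/2}+(O(a^{-1/2})+o(1))h^\beta$. Letting $a\to\infty$ gives $\rho_n/\rho_n^{\rm or}\to1$.

*Necessity.* Suppose that $\kappa(\nu_{jk}^\sigma;h,g_k)\ge\kappa_0>0$ along a subsequence, for some $k\neq j$. Fix $a\in(0,1)$, and now put $P_j=P_j(a/h)$ and $P_k=P_k(1/g_k)$. Let $P'$ be the projection onto the range of $P_kJ_{kj}P_j$. Its rank is at most $2/h$, so

$$n^{-1}\operatorname{tr}(D_k^2P')\lesssim(nh)^{-1}g_k^{-2\beta_k}=1.$$

Hence $\Pi=\Pi_\circ\oplus(c/n)P'$, with all other blocks zero, is feasible for a small $c$. Since $J\lesssim I$, we have $\Sigma(\Pi)_{kk}\gtrsim P'/n$.

In (16), given $\tilde\theta$ and $\theta_k$, the component $\theta_j$ has covariance $M/n$ and mean $M(\pi_jJ\tilde\theta-J_{jk}\theta_k)$. The law of total variance gives

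$$\Sigma(\Pi)_{jj}=M/n+MJ_{jk}\Sigma(\Pi)_{kk}J_{kj}M.$$

Taking traces,

$$n(\rho_n-\rho_n^{\rm or})\gtrsim\|P'J_{kj}M\|_{HS}^2\gtrsim\|P'J_{kj}H_\circ P_j\|_{HS}^2 .\tag{18}$$

Next we show that $H_\circ$ nearly reproduces low frequencies. If $u$ is a unit vector in the range of $P_j$, then $L_j(h/a)^\beta u\in\Theta_j$. The squared bias of $H_\circ$ at this point is at most $\rho_n^{\rm or}\lesssim h^{2\beta}$. So $\|(H_\circ-I)P_j\|\lesssim a^\beta$, and

$$\|(H_\circ-I)P_j\|_{HS}\lesssim a^\beta(a/h)^{1/2}.$$

On the other hand, $P'J_{kj}P_j=P_kJ_{kj}P_j$. The index $\kappa(\nu;h,g)$ is nondecreasing in $h$, so Lemma A.1 gives

$$\|P'J_{kj}P_j\|_{HS}^2\ge(a/h)\{c_1\kappa(\nu_{jk}^\sigma;h/a,g_k)-o(1)\}\ge(a/h)(c_1\kappa_0-o(1)).$$

None of the constants depends on $a$. Choose $a$ so that $a^{2\beta}$ is a small multiple of $\kappa_0$. The right side of (18) is then at least a positive multiple of $1/h$. Since $\rho_n^{\rm or}\asymp1/(nh)$, the ratio $\rho_n/\rho_n^{\rm or}$ stays away from one along the subsequence. Both arguments apply along any subsequence of sample sizes. □
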